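# Sharp Value-Loss Bounds for Rational Inattention Under Deception

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much an agent that selects sensors online can lose in a zero-sum stochastic game against a deceptive opponent. Karabag, Milzman, and Topcu showed that keeping a value-weighted entropy below $\alpha$ limits the loss to $\alpha/(1-\gamma)$, provided that the agent's prior and its model of the opponent are both correct. We lower this bound to $\alpha/(4(1-\gamma))$, which is optimal, and remove both provisos. If the presumed probabilities are wrong by bounded factors, a change of weights preserves the bound against every adaptive opponent. The original weights can allow an unbounded loss, and we determine their exact worst case. If no policy is presumed, a randomized choice of prior gives the bound, up to any chosen additive error, against every opponent and from every initial state. Explicit games show that the constant is tight and that randomization is necessary.

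## I. Introduction

A *rationally inattentive* agent [1] pays only for the information that it expects to need. Its expectations come from a model, and an adversary can make that model wrong. A guard who is sure that nobody uses the back door does not watch it, and so never learns otherwise. This is a form of *inattention blindness* [2]: the agent is mistaken while its own measure of uncertainty stays small.

Karabag, Milzman, and Topcu [3] formalized this situation in zero-sum stochastic games with discount factor $\gamma$. Player 1 chooses sensors to reduce a sum of binary entropies, one per state, weighted by the stakes of the current decision. It then acts by the $Q_{\rm MDP}$ rule [4]. Their main guarantee [3, Prop. 1] says that if this objective never exceeds $\alpha$, then the loss relative to perfect information is at most $\alpha/(1-\gamma)$. It requires a correct prior and an opponent who follows the presumed policy. For a deceptive opponent, [3, Prop. 2] shows that myopic deviations do not hurt the deceiver, but it places no limit on the damage.

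We first consider a Player 1 that runs one Bayes filter with a wrong model. We add a term for future stakes to the weights and prove the bound $\alpha/(4(1-\gamma))$, where $\alpha$ is computed from the *incorrect* beliefs (Proposition 1). When the model is correct, the weights and hypotheses reduce to those of [3], and the bound is four times smaller. Some change of weights is necessary. If Player 2 can inflate its presumed action probabilities by a factor $\kappa$, the worst loss under the original weights is exactly $\alpha/(4(1-\gamma\kappa))$ for $\gamma\kappa<1$, and is unbounded otherwise (Proposition 2).

We then drop the presumed policy. Player 1 draws its prior at random from a list computed with polynomially many calls to its sensor selector. The objective at the drawn priors bounds the true loss against every opponent, and one version of the method keeps the original weighting (Proposition 3). Moreover, a sensing budget that meets the threshold against each *announced* policy also suffices against an unannounced, adaptive one (Proposition 4). Proposition 5 gives lower bounds.

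*Related work:* The closest work is [3], which builds on entropy-based online sensor selection [5]. Bozkurt et al. [6] bound the loss of certainty-equivalent policies by the estimation error under the true model. Tan and Xu [7] bound the bias of $Q_{\rm MDP}$ by a Jensen gap and treat learned models under a Doeblin condition. The robustness results for incorrect priors and filters in [8], [9] control the loss through the size of the modeling error. The bound in Proposition 1 vanishes with $\alpha$ even at a fixed, large modeling error, and it needs no mixing or filter stability.

Planning against an informed opponent is studied in one-sided partially observable games [10] and in robust active measuring [11]. Multiplicative weights are used for randomized sensor scheduling in [12].

Several of our tools are borrowed. The inner loop of Algorithm 1 is the no-regret reduction from robust to Bayesian optimization [13], [14]. Propagating a set of posteriors is standard in imprecise probability [15]. Lemma 1 combines the comparison with a posterior sample, as in [16], with a known entropy inequality [17]. Lemma 2 is a performance-difference identity [18], and charging all later losses to a first mistake is familiar from imitation learning [19]. The new steps are Lemma 4 and the recursion in the proof of Proposition 1, which keep the modeling error from compounding over time.

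## II. Preliminaries and Notation

We write $\mathcal P(X)$ for the distributions on a finite set $X$, and $\langle x,y\rangle=\sum_s x(s)y(s)$. Inequalities between vectors are entrywise. The binary entropy is $h(p)=-p\log_2p-(1-p)\log_2(1-p)$.

### A. Two-player zero-sum stochastic games

A game has a finite state set $S$ with $|S|\ge2$, finite action sets $A^1,A^2$, transition probabilities $P(s,a^1,a^2,q)$, a reward $r(s,a^1,a^2)$ for Player 1, and a discount factor $\gamma\in(0,1)$. The initial state has law $\mu$. We extend $P$ and $r$ bilinearly to mixed actions.

At state $s$, Player 2 may use any mixed action in a nonempty polytope $U(s)\subseteq\mathcal P(A^2)$. Let $\mathcal U=\prod_sU(s)$. The perfect-information value [20] is the solution of
$$V^*(s)=\max_{d\in\mathcal P(A^1)}\min_{u\in U(s)}Q^*(s,d,u),\qquad Q^*(s,d,u)=r(s,d,u)+\gamma\sum_qP(s,d,u,q)V^*(q).$$
If $U(s)=\mathcal P(A^2)$ for all $s$, then $V^*$ is the security value. If each $U(s)$ is a single point, then $V^*$ is the optimal value of a Markov decision process (MDP).

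Player 1 uses a finite set $\mathcal D\subseteq\mathcal P(A^1)$ that contains a maximizer $d_s$ for each $s$. The one-step loss and the *current stake* are
$$\ell(s,d)=V^*(s)-\min_{u\in U(s)}Q^*(s,d,u)\ge0,\qquad \Delta(s)=\max_{d\in\mathcal D}\ell(s,d).$$

### B. Online sensor selection

There are finitely many sensors. A sensor set $I$ produces a reading $\omega$, from a finite alphabet, with probability $O_I(s,\omega)$. Sensors need not be conditionally independent. Step $t$ proceeds as follows.

1. Player 1 chooses $I_t$, reads $\omega_t$, and chooses $d_t\in\mathcal D$.
2. Player 2 chooses $u_t\in U(s_t)$. It knows the entire past, including $s_t$, $d_t$, and the random draws that Player 1 has made so far.
3. Actions $a_t\sim d_t$ and $a_t^2\sim u_t$ are drawn independently, and the state moves. Player 1 sees only $a_t$.

The *value loss* is
$$\mathcal L=\mathbb E[V^*(s_0)]-\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t,a_t^2).$$

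A *selector* is a map $b\mapsto I(b)$ from beliefs to sensor sets. Our upper bounds hold for every selector, including the greedy algorithm of [3] with a budget or a threshold as its stopping rule. Put
$$p_b(\omega)=\sum_sb(s)O_{I(b)}(s,\omega),\qquad b^\omega(s)=\frac{b(s)O_{I(b)}(s,\omega)}{p_b(\omega)}.$$
If $p_b(\omega)=0$, we define $b^\omega$ by substituting a fixed reading of positive probability. For weights $w\ge0$ and $\mathbf s\sim b$, the value-weighted entropy is
$$F_w(b)=\sum_sw(s)\,H(\mathbb 1_s(\mathbf s)\mid\boldsymbol\omega)=\sum_\omega p_b(\omega)\sum_sw(s)\,h(b^\omega(s)).$$

Given a prior $b_t$, Player 1 plays
$$I_t=I(b_t),\qquad b_t'=b_t^{\omega_t},\qquad d_t=d(b_t'),\quad\text{where } d(b)\in\arg\min_{d\in\mathcal D}\langle b,\ell(\cdot,d)\rangle, \tag{1}$$
with fixed tie-breaking. For a vector $y\ge0$ and mixed actions $\mathbf u=(u_s)_{s\in S}$, the prediction map is
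$$T(y,a,\mathbf u)(q)=\sum_sy(s)P(s,a,u_s,q).$$

**Remark 1.** If each $U(s)$ is a single point, then (1) is the $Q_{\rm MDP}$ rule and $F_\Delta$ is the objective of [3]. For larger sets, $\ell$ uses the worst admissible reply, whereas [3] uses the equilibrium reply. This change is needed for a guarantee under deviations. If the equilibrium policy of Player 1 is fully mixed, all its actions tie against the equilibrium reply, so stakes computed from that reply are identically zero.

## III. Value Loss Under an Incorrect Presumed Policy

In this section, Player 1 starts from a belief $b_0$, presumes a stationary policy $\bar\pi$ for Player 2, follows (1), and sets $b_{t+1}=T(b_t',a_t,\bar\pi)$. Let $\bar{\mathcal R}$ be the set of priors that occur with positive probability under this presumed model.

**Assumption 1.** There are constants $0\le\lambda\le1\le\kappa$ such that $\lambda b_0\le\mu\le\kappa b_0$, and $\lambda\bar\pi(s)\le u\le\kappa\bar\pi(s)$ for all $s$ and all $u\in U(s)$.

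The case $\kappa=\lambda=1$ is the setting of [3, Prop. 1]. At the other extreme, a uniform $\bar\pi$ with $\kappa=|A^2|$ and $\lambda=0$ allows every strategy of Player 2. A condition of this kind cannot be avoided for a single filter. In [3, Figs. 1 and 3], an event presumed impossible causes a positive loss while the objective is zero.

### A. Weights that include future stakes

A state can be worth identifying even when the current decision is immaterial, because an error about it may persist. Let $\underline V$ be the value of the MDP in which both players minimize the reward, over $d\in\mathcal D$ and $u\in U(s)$. Define the *future stake*
$$\Gamma(s)=\gamma\max_{d\in\mathcal D,\,u\in U(s)}\sum_qP(s,d,u,q)\big(V^*(q)-\underline V(q)\big).$$
Like $\Delta$, it is computed from the fully observed model. The Bellman equation for $\underline V$ gives $0\le V^*-\underline V\le\Delta+\Gamma$, and hence $0\le\Gamma\le\gamma\|\Delta\|_\infty/(1-\gamma)$.

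**Proposition 1.** *Under Assumption 1, the following hold for every strategy of Player 2.*

*(i) Let $w=\kappa\Delta+(\kappa-\lambda)\Gamma$. If $F_w(b)\le\alpha$ for all $b\in\bar{\mathcal R}$, then*
$$\mathcal L\le\frac{\alpha}{4(1-\gamma)}.$$

*(ii) Without any threshold condition,*
$$\mathcal L\le\frac\kappa4\,\mathbb E\sum_{t\ge0}\gamma^tF_{\Delta+\Gamma}(b_t),$$
*where the expectation is under the actual play.*

For $\kappa=\lambda=1$ we have $w=\Delta$, so part (i) contains [3, Prop. 1] with a four times smaller bound. Part (ii) limits inattention blindness itself. Player 2 cannot cause a large expected loss without raising the uncertainty that Player 1 computes from its own wrong model.

All proofs are in the appendix. The difficulty is that the true and presumed laws of the first $t$ steps can differ by a factor $\kappa^t$. To avoid this factor, we draw a fictitious guess from $b_t'$ at every step and charge $\Gamma$ at the first wrong guess. The conditional probability that the state is $s$ and all guesses have been right is at most $b_t'(s)$. Thus only one factor of $\kappa$ is present at any time. Part (i) refines this idea through a covariance estimate.

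### B. The exact worst case for current stakes alone

**Proposition 2.** *Let Assumption 1 hold with $\lambda=0$ and $\mu=b_0$. Suppose that $F_\Delta(b)\le\alpha$ on $\bar{\mathcal R}$, where $\alpha>0$. The supremum of $\mathcal L$, over all such games and all strategies of Player 2, equals*
$$\frac{\alpha}{4(1-\gamma\kappa)}\quad\text{if }\gamma\kappa<1,\qquad\qquad+\infty\quad\text{if }\gamma\kappa\ge1.$$
*If $\gamma\kappa>1$ and rewards are restricted to $[-1,0]$, then for fixed $\gamma,\kappa$ the supremum is $\Theta(\alpha^\theta)$ as $\alpha\to0$, where $\theta=\ln(1/\gamma)/\ln\kappa<1$.*

The worst opponent deviates repeatedly in states where $\Delta=0$, which the objective ignores. For $\gamma=0.99$ and $\kappa=2$, the exponent $\theta$ is below $0.015$. The weights of Proposition 1 restore the exponent $1$.

## IV. Value Loss Without a Presumed Policy

We now drop Assumption 1. Player 1 knows only that $\mu$ lies in a polytope $B_0$ and that $u_t\in U(s_t)$. All of these sets may be full simplices.

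### A. Randomized choice of the prior

At step $t$, Player 1 holds a polytope $B_t$ of candidate priors, draws $b_t\in B_t$ by Algorithm 1, and follows (1). The method has two versions, which differ in the update of $B_t$ and in a weight vector $\Lambda$.

**Short memory:** Set $\Lambda=\Gamma$ and $B_{t+1}=\{T(b_t',a_t,\mathbf u):\mathbf u\in\mathcal U\}$. Only one belief is carried between steps.

**Long memory:** Set $\Lambda=0$. Let $B_{t+1}$ consist of the normalizations of the nonzero vectors
$$T\big(x(\cdot)\,O_{I_t}(\cdot,\omega_t),\,a_t,\,\mathbf u\big),\qquad x\in B_t,\ \mathbf u\in\mathcal U.$$
This set is also a polytope. Its cone is a linear image of the vectors $m_s\in\operatorname{cone}U(s)$, $s\in S$, that satisfy $\sum_{a^2}m_s(a^2)=y(s)O_{I_t}(s,\omega_t)$ for some $y\in\operatorname{cone}B_t$. The size of this linear description grows linearly in $t$.

For a prior $b$, define the charge
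$$c_b(s,\omega)=\ell(s,d(b^\omega))+(1-b^\omega(s))\Lambda(s).$$

> **Algorithm 1: Randomized prior selection**
>
> **Require:** polytope $B_t$, accuracy $\epsilon>0$, a positive number $W\ge\|\Delta+\Lambda\|_\infty$.
>
> 1. Set $\eta=4\epsilon/W^2$, $K=\lceil W^2\ln|S|/(2\epsilon^2)\rceil$, and $Z^0=0$.
> 2. For $k=1,\dots,K$:
>    - Let $y^k$ maximize $\eta\langle y,Z^{k-1}\rangle-\sum_sy(s)\ln y(s)$ over $y\in B_t$.
>    - For each $s$, simulate $\omega\sim O_{I(y^k)}(s,\cdot)$ and set $\hat z^k(s)=c_{y^k}(s,\omega)$.
>    - Set $Z^k=Z^{k-1}+\hat z^k$.
> 3. Return $b_t=y^k$ for a uniformly random $k\in\{1,\dots,K\}$.

Each step uses $K$ selector calls and $K$ concave programs. The readings in the loop are simulated, so Player 1 pays only for $I(b_t)$.

**Proposition 3.** *In either version, for every $\mu\in B_0$ and every strategy of Player 2,*
$$\mathcal L\le\frac14\,\mathbb E\sum_{t\ge0}\gamma^tF_{\Delta+\Lambda}(b_t)+\frac{\epsilon}{1-\gamma}.$$
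*In particular, if $F_{\Delta+\Lambda}(b_t)\le\alpha$ almost surely for all $t$, then $\mathcal L\le(\alpha/4+\epsilon)/(1-\gamma)$.*

No factor $\kappa$ remains, and the long-memory version uses only the current stakes. The no-regret loop makes the expected charge under every distribution in $B_t$ at most $\epsilon$ more than the expected charge under the drawn prior.

### B. Comparison with an informed agent

Proposition 3 would be of little use if the drawn priors demanded excessive sensing. We therefore compare with an agent that follows (1) after being told the initial law and a time-varying Markov policy of Player 2.

The priors that such an agent can hold form the smallest set $\mathcal R\supseteq B_0$ that is closed under
$$b\mapsto T(b^\omega,a,\mathbf u),\qquad\text{for }p_b(\omega)>0,\quad a\in\operatorname{supp}d(b^\omega),\quad\mathbf u\in\mathcal U.$$

**Proposition 4.** *Suppose that $F_w(b)\le\alpha$ for all $b\in\mathcal R$.*

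*(i) If $w=\Delta+\Gamma$, the short-memory version guarantees $\mathcal L\le(\alpha/4+\epsilon)/(1-\gamma)$.*

*(ii) If $w=\Delta$, some randomized strategy guarantees $\mathcal L\le\alpha/(4(1-\gamma))$.*

*Both guarantees hold for all $\mu\in B_0$ and all strategies of Player 2. Both strategies use only sensor sets $I(b)$ with $b\in\mathcal R$, so they respect any per-step budget that the informed agent respects.*

Part (i) holds because the short-memory version never leaves $\mathcal R$. Part (ii) is an existence statement based on the minimax theorem, and we do not give an efficient algorithm for it.

## V. Worst-Case Examples

In all three games below, $A^1=\mathcal D=\{+,-\}$, and Player 1 does not affect the transitions. Some states carry a sign, and Player 1 pays a penalty there if its action differs from the sign. All other rewards are zero. Thus $V^*=0$, and $\Delta$ equals the penalty on signed states and zero elsewhere. The two signs are always entered with equal probability, so a hidden sign costs half the penalty on average.

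### A. Lanes with a blind spot

The states are $\mathsf{Idle}$ and $(i,\pm)$ for $i=1,\dots,n$, with penalty $1$. From any state, action $i$ of Player 2 leads to each of $(i,\pm)$ with probability $p/2$, and otherwise to $\mathsf{Idle}$. Let $\mu_u$ be the next-state law under a mixed action $u$.

Sensor $j$ reports the state, except that it merges $(j,+)$ and $(j,-)$. Exactly one sensor is used per step, and the selector minimizes the objective.

### B. A corridor

There are layers $0,\dots,m$ and an absorbing state $\mathsf{Idle}$. On entering layer $t$, the state is each of $(t,\pm)$ with probability $p_t/2$, and otherwise $(t,\circ)$. The penalty at $(t,\pm)$ is $D_t$. Play begins by entering layer $0$.

At $(t,\circ)$ with $t<m$, the action $\mathsf{go}$ of Player 2 enters layer $t+1$. The action $\mathsf{quit}$, and all other transitions, lead to $\mathsf{Idle}$. The presumed probability of $\mathsf{go}$ is $1/\kappa$, and $U(s)=\{u\in\mathcal P(A^2):u\le\kappa\bar\pi(s)\}$. The only sensor is always on and raises an alarm exactly at signed states.

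### C. An ambush

The states are $\mathsf{Idle}$, $\mathsf{Hid}$, $+$, and $-$, with penalty $1$. Play starts at $\mathsf{Idle}$, which Player 1 knows. The sensor, the actions, $\bar\pi$, and $U$ are as in the corridor.

The action $\mathsf{quit}$ always leads to $\mathsf{Idle}$. From $\mathsf{Hid}$, the action $\mathsf{go}$ leads to a uniformly random sign. From any other state, it leads to $\mathsf{Hid}$ with probability $1-\gamma$, and otherwise to $\mathsf{Idle}$.

The corridor gives the lower bounds in Proposition 2. The other two games give the following.

**Proposition 5.**

*(i) For every $\gamma$, the constant $1/4$ is optimal in Proposition 1, both for $\kappa=\lambda=1$ and for every $\lambda<1<\kappa$. It is also optimal in Propositions 3 and 4 as $\epsilon\to0$.*

*(ii) For every $n\ge2$ and $\xi>0$, some game with $|A^2|=n$ satisfies both hypotheses of Proposition 4 with a common $\alpha>0$, yet every deterministic strategy of Player 1 has worst-case loss at least $(n-\xi)\alpha/(4(1-\gamma))$.*

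*(iii) Let $\gamma\ge1/2$, $\kappa\ge32$, and $\lambda=0$. If Proposition 1(i) holds for all games with the weights $\kappa\Delta+c\,\Gamma$, where $c\ge0$, then*
$$c\ge\frac{\kappa}{80\log_2\big(e\kappa/(1-\gamma)\big)}.$$

## VI. Conclusions

We found the optimal constant in the value-loss bound of [3] and extended the bound to incorrect priors and adaptive deception. With one misspecified filter, weighting by current stakes alone is unsafe, and adding future stakes repairs it. With a randomized prior, Player 1 needs no presumed policy. Two questions remain open: whether the logarithmic gap between Propositions 1(i) and 5(iii) can be closed, and whether the strategy of Proposition 4(ii) can be computed efficiently.

## References

[1] C. A. Sims, "Implications of rational inattention," *J. Monetary Economics*, 2003.

[2] A. Mack and I. Rock, *Inattentional Blindness*, MIT Press, 1998.

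[3] M. O. Karabag, J. Milzman, and U. Topcu, "Deceptive planning exploiting inattention blindness," arXiv:2510.02714, 2025.

[4] M. L. Littman, A. R. Cassandra, and L. P. Kaelbling, "Learning policies for partially observable environments: Scaling up," *ICML*, 1995.

[5] M. Ghasemi and U. Topcu, "Online active perception for partially observable Markov decision processes with limited budget," *IEEE CDC*, 2019.

[6] B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang, "Sub-optimality bounds for certainty equivalent policies in partially observed systems," arXiv:2602.02814, 2026.

[7] K. Tan and Z. Xu, "From POMDP theory to deep RL with particle filters," arXiv:2610.27575, 2026.

[8] A. D. Kara and S. Yüksel, "Robustness to incorrect priors in partially observed stochastic control," arXiv:1803.05103, 2018.

[9] Y. E. Demirci, A. D. Kara, and S. Yüksel, "Sensitivity to information channel and model perturbations in partially observable stochastic control," arXiv:2508.10658, 2025.

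[10] K. Horák, B. Bošanský, V. Kovařík, and C. Kiekintveld, "Solving zero-sum one-sided partially observable stochastic games," arXiv:2010.11243, 2020.

[11] M. Krale, T. D. Simão, J. Tumova, and N. Jansen, "Robust active measuring under model uncertainty," arXiv:2312.11227, 2023.

[12] J. Bhargav, M. Ghasemi, and S. Sundaram, "A unified framework for joint sensor placement and scheduling for intrusion detection," arXiv:2606.19695, 2026.

[13] Y. Freund and R. E. Schapire, "Adaptive game playing using multiplicative weights," *Games and Economic Behavior*, 1999.

[14] R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis, "Robust optimization for non-convex objectives," arXiv:1707.01047, 2017.

[15] P. Walley, *Statistical Reasoning with Imprecise Probabilities*, Chapman and Hall, 1991.

[16] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Information Theory*, 1967.

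[17] F. Topsøe, "Bounds for entropy and divergence for distributions over a two-element set," *J. Inequalities in Pure and Applied Mathematics*, 2001.

[18] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *ICML*, 2002.

[19] S. Ross and J. A. Bagnell, "Efficient reductions for imitation learning," *AISTATS*, 2010.

[20] L. S. Shapley, "Stochastic games," *Proc. National Academy of Sciences*, 1953.

[21] H. W. Kuhn, "Extensive games and the problem of information," *Contributions to the Theory of Games II*, 1953.

## Appendix: Proofs

Let $\mathcal H_t$ be the information of Player 1 at the start of step $t$, before its random draws for that step. Let $\mathcal H_t'$ be its information after choosing $d_t$, so that $\mathcal H_{t+1}=(\mathcal H_t',a_t)$. Define
$$G_w(b)=\sum_sw(s)b(s)(1-b(s)),\qquad z_b(s)=\sum_\omega O_{I(b)}(s,\omega)\,c_b(s,\omega)\ge0.$$

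**Lemma 1.** *For every belief $b$ and all $w,\Lambda\ge0$,*
$$\langle b,\ell(\cdot,d(b))\rangle\le G_\Delta(b),\qquad\sum_\omega p_b(\omega)G_w(b^\omega)\le\tfrac14F_w(b),\qquad\langle b,z_b\rangle\le\tfrac14F_{\Delta+\Lambda}(b).$$

*Proof.* A minimum is at most an average, and $\ell(s,d_s)=0$. Hence
$$\langle b,\ell(\cdot,d(b))\rangle\le\sum_qb(q)\sum_{s\ne q}b(s)\ell(s,d_q)\le G_\Delta(b).$$

For $p=(1+y)/2$, Taylor expansion gives
$$1-h(p)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)\ln2}.$$
The coefficients are positive and sum to $1$. Thus $1-h(p)\le y^2$, that is, $4p(1-p)\le h(p)$. This proves the second inequality.

Finally, $b(s)O_{I(b)}(s,\omega)=p_b(\omega)b^\omega(s)$. The first inequality, applied to each $b^\omega$, gives $\langle b,z_b\rangle\le\sum_\omega p_b(\omega)G_{\Delta+\Lambda}(b^\omega)$. The second inequality completes the proof. ∎

**Lemma 2.** *Let $g_t=V^*(s_t)-Q^*(s_t,d_t,u_t)$, and let $\mathcal F_t$ be the full history through the choice of $u_t$. For any strategies,*
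$$\mathcal L=\mathbb E\sum_{t\ge0}\gamma^tg_t,\qquad g_t\le\ell(s_t,d_t),\qquad\mathbb E\Big[\sum_{j>t}\gamma^{j-t}g_j\,\Big|\,\mathcal F_t\Big]\le\Gamma(s_t).$$

*Proof.* We have $g_j=\mathbb E[V^*(s_j)-r(s_j,a_j,a_j^2)-\gamma V^*(s_{j+1})\mid\mathcal F_j]$. All terms are bounded, so the discounted sum telescopes to give the identity. The second claim follows from the definition of $\ell$.

Now condition on the history through $s_{t+1}$. The same telescoping shows that the mean of $\sum_{j>t}\gamma^{j-t-1}g_j$ is $V^*(s_{t+1})$ minus the expected continuation return. That return is at least $\underline V(s_{t+1})$. Averaging over $s_{t+1}\sim P(s_t,d_t,u_t,\cdot)$ and multiplying by $\gamma$ gives the third claim. ∎

**Lemma 3.** *Let $\mathcal E$ be an event determined before the actions of step $t$ are drawn, and let $\nu(s)=\Pr(s_t=s,\mathcal E\mid\mathcal H_t')$. Then for some $\mathbf u\in\mathcal U$ depending on $\mathcal H_t'$,*
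$$\Pr(s_{t+1}=\cdot\,,\mathcal E\mid\mathcal H_{t+1})=T(\nu,a_t,\mathbf u).$$

*Proof.* Set $u_s=\mathbb E[u_t\mid\mathcal H_t',s_t=s,\mathcal E]$, which lies in $U(s)$ by convexity. If $\nu(s)=0$, choose any $u_s\in U(s)$. Given $\mathcal H_t'$, the action $a_t$ is independent of $(s_t,u_t,\mathcal E)$. The claim follows because $P$ is linear in the mixed action of Player 2. ∎

**Lemma 4.** *Let $\Lambda=\Gamma$. Suppose that Player 1 follows (1), with each $b_t$ chosen from $\mathcal H_t$ and fresh randomness. For every strategy of Player 2, there are $\mathcal H_t$-measurable beliefs $x_t$ such that $x_0=\mu$, each $x_{t+1}$ equals $T(b_t',a_t,\mathbf u)$ for some $\mathbf u\in\mathcal U$, and*
$$\mathcal L\le\mathbb E\sum_{t\ge0}\gamma^t\langle x_t,z_{b_t}\rangle. \tag{2}$$

*Proof.* Draw $\hat s_t\sim b_t'$ using auxiliary randomness that is independent across steps and independent of the play. Neither player sees these draws. Let $\mathcal E_t$ be the event that $\hat s_j=s_j$ for all $j<t$. Splitting at the first mismatch gives
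$$\sum_t\gamma^tg_t=\sum_t\gamma^t\,\mathbb 1_{\mathcal E_t}\Big(g_t+\mathbb 1\{\hat s_t\ne s_t\}\sum_{j>t}\gamma^{j-t}g_j\Big).$$
The auxiliary draws do not affect the play, so Lemma 2 remains valid after conditioning on their randomness. Given $\mathcal F_t$ and the earlier guesses, the mismatch probability is $1-b_t'(s_t)$. Therefore
$$\mathcal L\le\mathbb E\sum_t\gamma^t\,\mathbb 1_{\mathcal E_t}\,c_{b_t}(s_t,\omega_t)=\mathbb E\sum_t\gamma^t\langle\beta_t,z_{b_t}\rangle,$$
where $\beta_t(s)=\Pr(s_t=s,\mathcal E_t\mid\mathcal H_t)$. The equality holds because $b_t$ is independent of $(s_t,\mathcal E_t)$ given $\mathcal H_t$.

It remains to dominate $\beta_t$. We have $\beta_0=\mu$. Moreover,
$$\nu(s):=\Pr(s_t=s,\mathcal E_{t+1}\mid\mathcal H_t')\le\Pr(\hat s_t=s\mid\mathcal H_t')=b_t'(s).$$
Lemma 3 gives $\beta_{t+1}=T(\nu,a_t,\mathbf u)\le T(b_t',a_t,\mathbf u)=:x_{t+1}$. Since $z_{b_t}\ge0$, inequality (2) follows. ∎

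**Lemma 5.** *For every fixed $x\in B_t$, the output of Algorithm 1 satisfies*
$$\mathbb E\langle x,z_{b_t}\rangle\le\tfrac14\,\mathbb E F_{\Delta+\Lambda}(b_t)+\epsilon,$$
*where the expectations are over the algorithm's draws.*

*Proof.* Let $f_k(y)=\eta\langle y,Z^k\rangle-\sum_sy(s)\ln y(s)$ and $\Phi_k=\max_{B_t}f_k$. By Pinsker's inequality, entropy is $1$-strongly concave in the $\ell_1$ norm on the simplex. Hence $f_{k-1}(y)\le\Phi_{k-1}-\frac12\|y-y^k\|_1^2$ for $y\in B_t$.

Since $\hat z^k\in[0,W]^S$, we also have $\langle y-y^k,\hat z^k\rangle\le\frac W2\|y-y^k\|_1$. Combining these bounds and maximizing over the distance gives
$$\Phi_k\le\Phi_{k-1}+\eta\langle y^k,\hat z^k\rangle+\eta^2W^2/8.$$
Sum over $k$, and use $\Phi_0\le\ln|S|$ and $\Phi_K\ge\eta\langle x,Z^K\rangle$:
$$\frac1K\sum_k\langle x-y^k,\hat z^k\rangle\le\frac{\ln|S|}{\eta K}+\frac{\eta W^2}{8}\le\epsilon.$$
Given the earlier simulations, $y^k$ is fixed and $\hat z^k$ has mean $z_{y^k}$. The returned index is uniform and independent of the simulations. Thus $\mathbb E\langle x-b_t,z_{b_t}\rangle\le\epsilon$, and Lemma 1 completes the proof. ∎

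*Proof of Proposition 1.* (i) Let $L(b,s)$ be the supremum of $\mathbb E\sum_t\gamma^tg_t$ over strategies of Player 2, when the initial prior is $b$ and the true initial state is $s$. Player 2 can make every $g_t$ equal to $\ell(s_t,d_t)\ge0$, and no expected return is below $\underline V(s)$. Hence
$$0\le L(b,s)\le V^*(s)-\underline V(s).$$
For a posterior $b'$ with $d=d(b')$, define
$$M(b',s)=\gamma\max_{u\in U(s)}\sum_ad(a)\sum_qP(s,a,u,q)\,L\big(T(b',a,\bar\pi),q\big).$$
Then $0\le M(b',s)\le\Gamma(s)$. Conditioning on the first step gives
$$L(b,s)\le\sum_\omega O_{I(b)}(s,\omega)\big[\ell(s,d(b^\omega))+M(b^\omega,s)\big]. \tag{3}$$

Consider the finite quantity
$$X=\sup\big\{\langle x,L(b,\cdot)\rangle:\ b\in\bar{\mathcal R},\ x\in\mathcal P(S),\ \lambda b\le x\le\kappa b\big\}.$$
Assumption 1 gives $\mathcal L\le X$. We show that $X\le\alpha/4+\gamma X$.

Fix a pair $(b,x)$ from this supremum. Write $x(s)=\rho(s)b(s)$ with $\rho(s)\in[\lambda,\kappa]$. Fix $\omega$ with $p_b(\omega)>0$, and abbreviate $b'=b^\omega$, $d=d(b')$, and $M(s)=M(b',s)$.

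Let $\mathbf u$ collect the maximizers in the definition of $M$. If $d(a)>0$, then $T(b',a,\bar\pi)\in\bar{\mathcal R}$, and Assumption 1 gives
$$\lambda T(b',a,\bar\pi)\le T(b',a,\mathbf u)\le\kappa T(b',a,\bar\pi).$$
Consequently,
$$\langle b',M\rangle=\gamma\sum_ad(a)\big\langle T(b',a,\mathbf u),\,L(T(b',a,\bar\pi),\cdot)\big\rangle\le\gamma X. \tag{4}$$
The covariance of $\rho$ and $M$ under $b'$ satisfies
$$\begin{aligned}\sum_sb'(s)\rho(s)M(s)-\langle b',\rho\rangle\langle b',M\rangle&=\sum_sb'(s)M(s)\sum_{q\ne s}b'(q)\big(\rho(s)-\rho(q)\big)\\&\le(\kappa-\lambda)\,G_\Gamma(b').\end{aligned} \tag{5}$$
Also, $\sum_sb'(s)\rho(s)\ell(s,d)\le\kappa G_\Delta(b')$ by Lemma 1.

Now average (3) under $x$, using $x(s)O_{I(b)}(s,\omega)=p_b(\omega)b^\omega(s)\rho(s)$. With (4) and (5), this yields
$$\langle x,L(b,\cdot)\rangle\le\sum_\omega p_b(\omega)\Big[G_w(b^\omega)+\gamma X\langle b^\omega,\rho\rangle\Big]\le\frac\alpha4+\gamma X.$$
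The last step uses Lemma 1 and $\sum_\omega p_b(\omega)\langle b^\omega,\rho\rangle=\langle b,\rho\rangle=1$. Taking the supremum proves (i).

(ii) By Assumption 1, the beliefs in Lemma 4 satisfy $x_t\le\kappa b_t$. Lemma 1 then gives $\langle x_t,z_{b_t}\rangle\le\kappa F_{\Delta+\Gamma}(b_t)/4$, and (2) proves the claim. ∎

*Proof of Proposition 2.* **Upper bounds.** Consider the sequence of states, readings, and actions through $\omega_t$. Under the actual play, each of the $t$ actions of Player 2 has conditional probability at most $\kappa$ times its presumed probability. All other factors in the probability of the sequence agree with the presumed model.

Under the presumed model, $b_t$ is the exact conditional law of $s_t$. Lemma 1 with $\Lambda=0$ therefore bounds the presumed mean of $\ell(s_t,d_t)$ by $\alpha/4$. Since $\ell\ge0$, Lemma 2 gives
$$\mathcal L\le\sum_{t\ge0}\gamma^t\min\{\|\Delta\|_\infty,\ \kappa^t\alpha/4\}.$$
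This proves the upper bound for $\gamma\kappa<1$.

Suppose that $\gamma\kappa>1$ and rewards lie in $[-1,0]$, so that $\|\Delta\|_\infty\le1/(1-\gamma)$. Split the sum at $m=\lceil\log_\kappa(1/\alpha)\rceil$. Both parts are $O(\gamma^m)=O(\alpha^\theta)$.

**Lower bounds.** In the corridor, put $N_t=\prod_{j<t}(1-p_j)$. Under the presumed model, an alarm at time $t\le m$ has probability $\kappa^{-t}p_tN_t$. The probability of no earlier alarm is at least $N_t$, and no alarm can follow an earlier one. So every prior at time $t$ gives the signed states mass at most $\kappa^{-t}p_t$.

An alarm leaves a uniform sign and contributes $2D_t$ to the objective. The other reading contributes zero. Thus
$$F_\Delta(b_t)\le2\kappa^{-t}p_tD_t\quad(t\le m),$$
and the objective is zero for $t>m$. Always playing $\mathsf{go}$ is admissible, and it gives
$$\mathcal L=\frac12\sum_{t\le m}\gamma^tp_tN_tD_t.$$

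Take $p_t=p\in(0,1)$ and $D_t=\alpha\kappa^t/(2p)$. The threshold is met, and $\mathcal L=\frac\alpha4\sum_{t\le m}(\gamma\kappa(1-p))^t$. Letting $p\to0$ and then $m\to\infty$ gives the stated supremum.

For bounded rewards, take $m=\lceil\log_\kappa(2/\alpha)\rceil$, $D_t=1$, $p_m=1$, and $p_t=0$ for $t<m$. The threshold is met, and $\mathcal L=\gamma^m/2\ge\frac\gamma2(\alpha/2)^\theta$. ∎

*Proof of Proposition 3.* We first show that in both versions, (2) holds for some $\mathcal H_t$-measurable $x_t\in B_t$. For short memory, this is Lemma 4.

For long memory, let $x_t=\Pr(s_t=\cdot\mid\mathcal H_t)$, so that $x_0=\mu\in B_0$. The draws of Algorithm 1 are independent of $s_t$ given $\mathcal H_t$. Hence the law of $s_t$ given $\mathcal H_t'$ is proportional to $x_t(\cdot)O_{I_t}(\cdot,\omega_t)$. Lemma 3, applied to the sure event, shows by induction that $x_t\in B_t$ almost surely. Since $\Lambda=0$, we have $\mathbb E\,\ell(s_t,d_t)=\mathbb E\langle x_t,z_{b_t}\rangle$, and Lemma 2 gives (2).

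In either version, apply Lemma 5 conditionally on $\mathcal H_t$ with $x=x_t$, and sum over $t$. ∎

*Proof of Proposition 4.* (i) If $b_t\in\mathcal R$, then $B_{t+1}\subseteq\mathcal R$ by the closure property. This remains true when $p_{b_t}(\omega_t)=0$, because the update then substitutes a reading of positive probability. By induction, every $b_t$ lies in $\mathcal R$, and Proposition 3 applies.

(ii) Restrict Player 1 to the finite family of sensor sets $\{I(b):b\in\mathcal R\}$. Consider the $m$-step game in which Player 2 chooses $\mu\in B_0$ and the $u_t$, and receives $\sum_{t<m}\gamma^tg_t$. The expected payoff is affine in each of these choices, and Player 1 does not observe them. We may therefore restrict them to vertices. The result is a finite zero-sum game with perfect recall.

Fix a mixed strategy of Player 2. Let Player 1 follow (1) with $b_t$ equal to the exact conditional law of $s_t$ under that strategy. By Lemma 3, all these priors lie in $\mathcal R$. Lemmas 1 and 2 bound the expected payoff by $\alpha/(4(1-\gamma))$.

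By the minimax theorem, one mixed strategy of Player 1 guarantees this bound against all opponents. Kuhn's theorem [21] states that in a finite game with perfect recall, every mixed strategy has an outcome-equivalent behavior strategy. Let $\tau_m$ be such a strategy, extended arbitrarily after step $m$ within the same sensor family.

There are countably many finite histories of Player 1, so a subsequence of $(\tau_m)$ converges pointwise to a behavior strategy $\tau$. Let $C$ bound $|g_t|$. For $m\ge j$, the $j$-step payoff under $\tau_m$ is at most $(\alpha/4+C\gamma^j)/(1-\gamma)$ against every opponent. This payoff is continuous in the behavior probabilities, so $\tau$ satisfies the same bound. Letting $j\to\infty$ proves (ii). ∎

*Proof of Proposition 5.* In the lane game, $\Gamma$ is the constant $\gamma p/(1-\gamma)$, which tends to $0$ with $p$. We take all initial laws and priors of the form $\mu_u$. Every later prior then has this form too. At the prior $\mu_u$, sensor $j$ has objective $2p\,u(j)\,\bar w$, where $\bar w$ is the common weight of the signed states. The selector therefore leaves a least likely lane unresolved.

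(i) For Proposition 1, take $n=2$, $\bar\pi=(\delta,1-\delta)$, and $u=(\kappa\delta,1-\kappa\delta)$. For small $\delta\in(0,1/2)$, the vector $u$ is a distribution with $\lambda\bar\pi\le u\le\kappa\bar\pi$. Let $U(s)$ consist of all distributions between these bounds. Let $b_0=\mu_{\bar\pi}$ and $\mu=\mu_u$, and let Player 2 always use $u$.

Sensor 1 is always selected, and
$$F_w(b_t)=2p\delta\big(\kappa+(\kappa-\lambda)\Gamma\big),\qquad F_{\Delta+\Gamma}(b_t)=2p\delta(1+\Gamma),\qquad\mathcal L=\frac{p\kappa\delta}{2(1-\gamma)}.$$
As $p\to0$, the ratio of $\mathcal L$ to either bound of Proposition 1 tends to $1$.

For Propositions 3 and 4, take $U(s)=\mathcal P(A^2)$ and $B_0=\{\mu_u:u\in\mathcal P(A^2)\}$. Every prior satisfies
$$F_\Delta\le F_{\Delta+\Gamma}\le\alpha:=2p(1+\Gamma)/n.$$
Suppose that the lane is uniformly random at every step, including the first. Whichever sensor is chosen, it hides a sign with probability $p/n$. Every strategy of Player 1 therefore has
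$$\mathcal L\ge\frac{p}{2n(1-\gamma)}=\frac{1}{1+\Gamma}\cdot\frac{\alpha}{4(1-\gamma)}.$$
Letting $p\to0$ proves the claim.

(ii) Use the last game. The elements of $\mathcal D$ are pure actions, so under a deterministic strategy, Player 2 can compute $I_{t+1}$ before choosing $u_t$. It always chooses the lane that the next sensor leaves unresolved, and $\mu$ is chosen likewise for $I_0$. Then
$$\mathcal L\ge\frac{p}{2(1-\gamma)}=\frac{n}{1+\Gamma}\cdot\frac{\alpha}{4(1-\gamma)}.$$
Taking $p$ small proves the claim.

(iii) In the ambush game, put $p=1-\gamma\le1/2$ and $\delta=p/\kappa$. From any initial state and under any strategy, $s_t$ is signed with probability at most $p$ for each $t\ge2$. Hence $\Gamma\le\gamma+p\gamma^2/(1-\gamma)\le2$.

Let $\sigma_t$ be the mass that $b_t$ gives to signed states, so $\sigma_0=0$. We have $b_t(\mathsf{Hid})\le\delta$, and $\sigma_t=b_{t-1}'(\mathsf{Hid})/\kappa\le1/2$ for $t\ge1$. It follows that $b_t'(\mathsf{Hid})\le2\delta$, and then that $\sigma_t\le2\delta/\kappa\le\delta$. Since conditioning does not increase entropy,
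$$F_\Delta(b_t)=2\sigma_t\le\frac{4\delta}\kappa,\qquad F_\Gamma(b_t)\le2\sum_sh(b_t(s))\le2\big(3h(\delta)+h(2\delta)\big)\le10\,h(\delta).$$
The weights $\kappa\Delta+c\,\Gamma$ therefore meet the threshold $\alpha=4\delta+10c\,h(\delta)$.

If Player 2 always plays $\mathsf{go}$, then $\Pr(s_t=\mathsf{Hid})\ge p(1-p)\ge p/2$ for $t\ge1$. Each such visit is followed by a hidden sign, so
$$\mathcal L\ge\frac12\sum_{t\ge2}\gamma^t\,\frac p2=\frac{\gamma^2}4\ge\frac1{16}.$$
Using $h(\delta)\le\delta\log_2(e/\delta)$, the assumed guarantee implies
$$\frac1{16}\le\frac\alpha{4p}\le\frac1\kappa+\frac{5c}{2\kappa}\log_2\frac e\delta.$$
Since $1/\kappa\le1/32$, the stated bound on $c$ follows. ∎
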